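# Multiplier Dynamics in Recursive Economies with One Endogenous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an inequality constraint depends on the endogenous state, time iteration updates a Lagrange multiplier along with the policy function. The policies are known to converge. This paper asks whether the multipliers do, for concave problems with one endogenous state, finitely many shocks, and a smooth floor and ceiling on next period's state. The answer depends on the discount factor $\beta$ and on a growth factor $\theta$ determined by the constraints alone. If $\beta\theta<1$, the multipliers converge uniformly from every smooth concave initial guess. If $\beta\theta>1$, the constraints admit quadratic returns under which the multipliers on an optimal cycle can follow any orbit of any continuous piecewise affine map of a cube into itself, with a constant slowdown. Only the initial guess and a payoff irrelevant Markov chain need to be adjusted. In a single such economy it is undecidable, given the guess, whether these multipliers converge. Examples exhibit a two-cycle without shocks, chaos with a binary i.i.d. shock, and PPAD-hardness of finding multipliers that one more iteration leaves nearly unchanged.

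JEL-classification: C61, C62 and C63.

Keywords: Inequality constraints; Lagrange multipliers; Time iteration; Undecidability.

## 1. Introduction

In many dynamic models the multiplier on a constraint matters as much as the allocation. With irreversible investment it determines the price of installed capital (Christiano and Fisher 2000), and with a collateral requirement it measures the scarcity of credit. It also has a computational role. If a constraint depends on the endogenous state, tomorrow's multiplier enters today's Euler equation, so that *time iteration* (Coleman 1990) must carry it from one step to the next. Rendahl (2006, 2015) shows that time iteration delivers a convergent sequence of policies for a broad class of concave problems with inequality constraints. This paper asks what happens to the accompanying sequence of multipliers.

Existing results give sufficient conditions for good behavior. In the income fluctuation problem, time iteration is a contraction in terms of marginal utility (Li and Stachurski 2014). More generally, the derivatives of the $n$-step value functions converge wherever the limiting value function is differentiable. Rincón-Zapatero and Santos (2009) establish differentiability under a rank condition and an asymptotic condition on discounted products of constraint derivatives, and give examples in which it fails. Marimon and Werner (2021) show that, without differentiability, the multipliers of the Bellman equation must be selected consistently over time if they are to satisfy the Euler equation. These last two papers concern the infinite horizon problem. They do not describe the multipliers that the iteration produces at a kink.

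For problems with one endogenous state, finitely many shocks and twice differentiable constraints, it will be shown that every specification of the constraints has a critical discount factor $1/\theta$, which may exceed one. Below it the multipliers converge for all returns and all shock processes. This half adapts the argument of Rincón-Zapatero and Santos. The main result is the converse. Above the critical value, the constraints admit an economy in which the multipliers iterate any prescribed continuous piecewise affine map of a cube, of any dimension. They can therefore cycle, behave chaotically or run a Turing machine, while values and policies converge as usual. The critical value itself is not treated.

The conclusion resembles the indeterminacy theorem of Boldrin and Montrucchio (1986). That theorem concerns the optimal path and requires impatience. Here the optimal path may be a steady state, the complicated motion takes place across iterations, and it requires patience. The computational aspects of value iteration have been studied for finite decision processes by Balaji, Kiefer, Novotný, Pérez and Shirmohammadi (2019) and by Varonka and Watanabe (2025), whose questions concern actions and values. That piecewise affine maps and recurrent networks can simulate Turing machines is due to Koiran, Cosnard and Garzon (1994) and Siegelmann and Sontag (1995). The contribution here is to find such a network in the Kuhn-Tucker conditions of every technology above the threshold.

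Section 2 develops the theory, Section 3 works through three examples, and Section 4 offers concluding remarks.

## 2. Theory

This section has two main results. Proposition 1 covers discount factors below the threshold and Proposition 2 those above it.

The problems considered have the Bellman equation

$$v(x,z)=\max_{f_-(x,z)\le y\le f_+(x,z)}\{F(x,y,z)+\beta\,Qv(y,z)\},\tag{1}$$

where $Qv(y,z)=\sum_{z'}Q(z,z')v(y,z')$. The following conditions are maintained throughout:

i. The endogenous state lies in $X=[\underline x,\overline x]$, the exogenous state lies in a finite set $Z$, $Q$ is a stochastic matrix, and $\beta\in(0,1)$.

ii. Each $F(\cdot,\cdot,z)$ is strictly concave and continuously differentiable on $X\times X$.

iii. The *floor* $f_-(\cdot,z)$ is convex, the *ceiling* $f_+(\cdot,z)$ is concave, both are twice continuously differentiable, and $\underline x<f_-<f_+<\overline x$.

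iv. The initial guess $v_0(\cdot,z)$ is concave and continuously differentiable.

Let $v_n$ be the $n$-step value function, $g_n$ its policy, and $\mu_n^+$ and $\mu_n^-$ the multipliers on the ceiling and the floor. Primes on functions denote derivatives with respect to the endogenous state. At most one constraint binds at any point, so the assumptions of Rendahl (2006) hold. His Propositions 1 and 2, together with Section 9.2 of Stokey, Lucas and Prescott (1989), give three facts:

a. The functions $v_n$ and $v$ are concave, $\|v_n-v\|\le\beta^n\|v_0-v\|$ in the sup-norm, and $g_n$ converges to the optimal policy $g$.

b. For $n\ge1$, $v_n$ is continuously differentiable on the interior of $X$, with
$$v_n'(x,z)=F_x(x,g_n(x,z),z)+f_+'(x,z)\mu_n^+(x,z)-f_-'(x,z)\mu_n^-(x,z).\tag{2}$$

c. The sequence $(g_n,\mu_n^+,\mu_n^-)$ is the one generated by time iteration.

The next definition separates the constraints from the rest of the model.

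**Definition 1.** *A **technology** $\mathcal T$ is a finite set of pairs $(f_-,f_+)$ of functions on $X$ satisfying (iii). Their floors and ceilings are its **boundaries**. An **economy on** $\mathcal T$ is a problem (1) whose constraint pair belongs to $\mathcal T$ for every $z$. A **boundary path** is a sequence $x_{t+1}=f_t(x_t)$ in which every $f_t$ is a boundary. The **growth factor** of $\mathcal T$ is*

$$\theta=\lim_{n\to\infty}a_n^{1/n},\qquad a_n=\max\prod_{t=0}^{n-1}|f_t'(x_t)|,$$

*where the maximum is taken over all boundary paths.*

Since $a_{n+m}\le a_na_m$, the limit exists and equals $\inf_n a_n^{1/n}$. Thus $\theta$ is the fastest rate at which binding constraints can magnify a small change in the state.

The first lemma records the familiar rule that a multiplier is the residual of the first order condition at the constraint. Write $[t]_+=\max\{t,0\}$.

**Lemma 1.** *For $n\ge0$ and $y=f_\pm(x,z)$,*

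$$\mu_{n+1}^\pm(x,z)=\big[\pm\{F_y(x,y,z)+\beta\,Qv_n'(y,z)\}\big]_+.\tag{3}$$

*Proof.* The objective is concave and differentiable in $y$. If its slope at the ceiling is positive, the ceiling is optimal and the multiplier equals that slope. If the slope is zero, the multiplier is zero. If the slope is negative, the ceiling is slack. The floor is symmetric. □

**Proposition 1.** *Suppose $\beta\theta<1$. In every economy on $\mathcal T$, the multipliers $\mu_n^\pm$ converge uniformly on $X\times Z$, and their limits do not depend on $v_0$.*

*Proof.* Let $Y$ be a compact interval in the interior of $X$ that contains the range of every boundary. For interior $x$, let $\kappa(x,z)\ge0$ be the left derivative of $v$ minus its right derivative. By concavity, $\kappa$ is bounded on $Y\times Z$.

Fix $(x,z)$ with $x$ interior. If a boundary binds at $g(x,z)$, call it $f$. Otherwise let $f$ be the constant function with value $g(x,z)$. In both cases

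$$v(\xi,z)\ge F(\xi,f(\xi),z)+\beta\,Qv(f(\xi),z)$$

for $\xi$ near $x$, with equality at $\xi=x$. Comparing one-sided derivatives gives

$$\kappa(x,z)\le\beta|f'(x)|\,Q\kappa(f(x),z).$$

In particular $\kappa(x,z)=0$ unless a boundary binds. Iterating yields $\kappa(x,z)\le\beta^na_n\sup_{Y\times Z}\kappa$, which tends to zero. Hence $v$ is differentiable on the interior of $X$.

When differentiable concave functions converge on an open interval to a differentiable function, their derivatives converge uniformly on compact subsets (Rockafellar 1970, Theorem 25.7). Thus $v_n'\to v'$ uniformly on $Y\times Z$, and (3) gives the result. □

The converse requires three further lemmas. The first shows that growth faster than $1/\beta$ is attained along a cycle. It is a one-dimensional closing argument in the spirit of Katok (1980).

**Lemma 2.** *If $\beta\theta>1$, there is a boundary path with $x_k=x_0$ for some $k\ge1$ and*

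$$\Lambda\equiv\beta^k\prod_{i=0}^{k-1}f_i'(x_i)>1.$$

*Proof.* The infinite boundary paths $(x_t,f_t)_{t\ge0}$ form a compact metrizable space on which the shift is continuous. On this space, $h=\ln|f_0'(x_0)|$ is upper semicontinuous and bounded above.

For each $n$, take a path attaining $a_n$ and give equal weight to its first $n$ shifts. The mean of $h$ under this measure is $n^{-1}\ln a_n\ge\ln\theta$. Any weak limit point of these measures is invariant and, by semicontinuity, gives $h$ a mean of at least $\ln\theta$. Some ergodic component therefore gives $h$ a finite mean $\chi\ge\ln\theta$.

Extend the resulting stationary process to negative times. Birkhoff's ergodic theorem and Poincaré's recurrence theorem, applied to the backward shift, supply a boundary path $(x_t,f_t)_{t\in\mathbb Z}$ with two properties. A subsequence of $(x_{-m})_{m\ge1}$ converges to $x_0$, and the numbers $b_m=|f_{-m}'(x_{-m})|$ are positive and satisfy

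$$\frac1m\sum_{t=1}^m\ln b_t\to\chi.$$

In particular $m^{-1}\ln b_m\to0$.

Choose $\eta\in(0,1)$ with $\beta(1-\eta)e^\chi>1$, and put $D_m=\prod_{t=1}^m(1-\eta)b_t$, with $D_0=1$. Then $\beta^mD_m\to\infty$ and $b_mD_m\to\infty$. Let $I_m$ be the closed interval with center $x_{-m}$ and radius $\delta/D_m$, and let $C$ bound the second derivatives of the boundaries in absolute value. Every $x_t$ lies in $Y$. Hence $\delta>0$ can be chosen so that all $I_m$ lie in $X$ and $C\delta/D_m\le\eta b_m$ for all $m\ge1$.

It follows that $|f_{-m}'|\ge(1-\eta)b_m$ on $I_m$. So $f_{-m}$ is strictly monotone there and $f_{-m}(I_m)\supset I_{m-1}$. By recurrence there is a $k$ with $I_k\subset I_0$ and $\beta^kD_k>1$. The composition of the inverse branches

$$I_0\to I_1\to\dots\to I_k\subset I_0$$

is continuous and has a fixed point. This point lies on a closed boundary path whose product of slopes is at least $D_k$ in absolute value. If the product is negative, traverse the path twice. □

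Fix such a path, and read its indices modulo $k$. Let $d_i=f_i'(x_i)$. Set $\omega_i=1$ if $f_i$ is a ceiling and $\omega_i=-1$ if it is a floor. Define

$$\phi_i(q)=\omega_id_i\big([1+\omega_i\beta q]_+-1\big),\qquad\psi=\phi_0\circ\phi_1\circ\dots\circ\phi_{k-1}.$$

In the economy constructed below, $\phi_i$ converts tomorrow's expected marginal value into today's. The next lemma says that a full turn of the cycle amplifies its input and truncates it on both sides. Let $\pi_J$ denote projection onto a closed interval $J$.

**Lemma 3.** *There are finite numbers $L<0<U$ such that $\psi^m(q)=\pi_{[L,U]}(\Lambda^mq)$ for all $q\in\mathbb R$ and $m\ge1$.*

*Proof.* Put $\gamma_i=\prod_{j=i+1}^{k-1}\beta d_j$ for $-1\le i\le k-1$, so that $\gamma_{k-1}=1$ and $\gamma_{-1}=\Lambda$. For $0\le i<k$, the half-line $H_i=\{q:\beta\omega_i\gamma_iq\ge-1\}$ contains zero in its interior, and

$$\phi_i(\gamma_iq)=\gamma_{i-1}\pi_{H_i}(q).$$

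Projections onto intervals with a common point compose to the projection onto their intersection. Hence $\psi=\Lambda\pi_J$, where $J=\bigcap_iH_i$.

It remains to see that $J$ is bounded. If it is not, the numbers $\omega_i\gamma_i$ all have the same sign. Then $\omega_{i-1}\omega_id_i>0$ for $1\le i<k$. The same holds for $i=0$, because the product of all $k$ of these numbers is $\prod_id_i>0$.

Let $\xi_i=\underline x$ if $\omega_{i-1}=1$ and $\xi_i=\overline x$ otherwise, and let $r_i=\omega_{i-1}(x_i-\xi_i)>0$. Since $f_i(\xi_i)$ is interior to $X$ and $\omega_if_i$ is concave,

$$-r_{i+1}<\omega_i\big(f_i(\xi_i)-x_{i+1}\big)\le\omega_id_i(\xi_i-x_i)=-|d_i|r_i.$$

Thus $|d_i|<r_{i+1}/r_i$. Multiplying around the cycle gives $\prod_i|d_i|<1$, which contradicts $\Lambda>1$.

Setting $[L,U]=\Lambda J$ proves the formula for $m=1$. Since $\Lambda>1$, both endpoints are fixed by $\psi$, and the general formula follows by induction. □

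Expectations only form averages, with nonnegative weights that sum to one. The last lemma shows that averages, combined with $\psi$, generate every continuous piecewise affine map. Negative weights are avoided by the standard device of storing each variable together with its complement. For $s\in[0,1]^N$, let $E(s)\in[L,U]^{2N+2}$ be the vector obtained by applying $t\mapsto L+(U-L)t$ to each entry of

$$(s_1,\dots,s_N,\;1-s_1,\dots,1-s_N,\;0,\;1).$$

Scalar functions act on vectors entry by entry, and stochastic matrices may be rectangular.

**Lemma 4.** *For every continuous piecewise affine $\Phi:[0,1]^N\to[0,1]^N$, there are an integer $m\ge1$ and stochastic matrices $P_1,\dots,P_H$ such that*

$$E\circ\Phi=\psi^m\circ P_H\circ\dots\circ\psi^m\circ P_1\circ E.\tag{4}$$

*Proof.* Let $\sigma=\pi_{[0,1]}$. Call a map $s\mapsto\sigma(Ws+b)$ between cubes a *layer*.

A continuous piecewise affine function on a cube is a finite maximum of finite minima of affine functions (Ovchinnikov 2002). Since $\Phi=\sigma\circ\Phi$ and $\sigma$ is nondecreasing, each affine function $\ell$ in the representation of a coordinate of $\Phi$ may be replaced by $\sigma\circ\ell$. For $a,b\in[0,1]$,

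$$\max\{a,b\}=\sigma\big(\sigma(b)+\sigma(a-b)\big),\qquad\min\{a,b\}=\sigma\big(\sigma(a)-\sigma(a-b)\big),$$

and $a=\sigma(a)$. Hence $\Phi$ is a composition of layers. It suffices to show, for one layer $\Psi$ on $[0,1]^N$ and all large $m$, that $E\circ\Psi=\psi^m\circ P\circ E$ for some stochastic $P$.

Because $1-\sigma(t)=\sigma(1-t)$, every coordinate of $E(\Psi(s))$ has the form $\pi_{[L,U]}(\ell(s))$ with $\ell$ affine. Each $s_j$ appears in $E(s)$ with both signs, so

$$\ell(s)=b+\sum_{j=1}^{2N}w_jE_j(s)\qquad\text{with all }w_j\ge0.$$

In the corresponding row of $P$, give weight $\Lambda^{-m}w_j$ to $E_j$. Give the two constant coordinates the weights $w_L$ and $w_U$ that solve

$$w_L+w_U=1-\Lambda^{-m}\sum_jw_j,\qquad Lw_L+Uw_U=\Lambda^{-m}b.$$

As $m\to\infty$, these weights tend to $U/(U-L)>0$ and $-L/(U-L)>0$. For large $m$ the row is therefore a probability vector, and its product with $E(s)$ is $\Lambda^{-m}\ell(s)$. Lemma 3 completes the proof. □

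**Definition 2.** *A **seasonal economy** has exogenous states $0,\dots,k-1$, visited in cyclic order. A **sunspot extension** of it is an economy in which every exogenous state is assigned a season, states of season $i$ lead only to states of season $i+1$, and each state has the return and the constraints of its season.*

A sunspot extension has the same value function and optimal policy as the underlying deterministic economy.

**Proposition 2.** *Suppose $\beta\theta>1$. There are a seasonal economy on $\mathcal T$ with quadratic returns, a point $x_0$ on an optimal cycle of that economy, and constants $\alpha_0$ and $\alpha_1\ne0$ with the following property.*

*For every $N$ and every continuous piecewise affine $\Phi:[0,1]^N\to[0,1]^N$, there are a sunspot extension, states $z_1,\dots,z_N$ of season $0$, and an integer $K$ such that, for each $s\in[0,1]^N$, some initial guess linear in $x$ yields*

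$$\mu_n(x_0,z_j)=\alpha_0+\alpha_1\big(\Phi^{\lceil n/K\rceil}(s)\big)_j,\qquad n\ge1,\quad j=1,\dots,N.\tag{5}$$

*Here $\mu_n$ is the multiplier on the boundary that the cycle follows. The slopes of the guess are a piecewise affine function of $s$.*

*Proof.* Take the cycle of Lemma 2. Let $\bar q$ bound the absolute values of all points in $[L,U]$ and in its images under the maps $\phi_i\circ\dots\circ\phi_{k-1}$, $0\le i<k$. Let $w>0$ be the smallest width $f_+-f_-$ in the technology, and fix $M\ge\bar q/w$. Give season $i$ the constraint pair containing $f_i$, and the return

$$F_i(x,y)=\omega_i(y-d_ix)-\tfrac12(x-x_i)^2-\tfrac M2(y-x_{i+1})^2.$$

Consider any sunspot extension. For $z$ in season $i$, write $p_n(z)=v_n'(x_i,z)$, and let $\mu_n(x_i,z)$ be the multiplier on $f_i$. Suppose $\|p_n\|\le\bar q$. Lemma 1 gives

$$\mu_{n+1}(x_i,z)=[1+\omega_i\beta\,Qp_n(z)]_+.$$

Let $y$ be the value of the opposite boundary at $x_i$. Then $\omega_i(x_{i+1}-y)\ge w$, and concavity gives $\omega_iQv_n'(y,z)\ge\omega_iQp_n(z)$. The expression inside the brackets of (3) for that boundary is therefore at most $-1-Mw+\beta\bar q<0$, so its multiplier vanishes. Equation (2) now yields

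$$p_{n+1}(z)=\phi_i\big(Qp_n(z)\big),\qquad\mu_{n+1}(x_i,z)=1+\frac{p_{n+1}(z)}{\omega_id_i}.\tag{6}$$

From $v_0=0$, equation (6) gives $p_n=0$ and $\mu_n(x_i,z)=1$ for all $n\ge1$. Hence $g_n(x_i,z)=x_{i+1}$ for all $n\ge1$, and the cycle is optimal.

Now fix $\Phi$, apply Lemma 4, and let $K=Hmk$. Expanding each $\psi$ writes the right side of (4) as $R_K\circ\dots\circ R_1\circ E$, where

$$R_t(p)=\phi_{-t}(Q_tp).$$

Here $Q_t=P_h$ if $t=(h-1)mk+1$, and $Q_t$ is an identity matrix otherwise. Put $V_0=E$ and $V_t=R_t\circ V_{t-1}$. Then $V_K=V_0\circ\Phi$. The entries of $V_t(s)$ lie in $[L,U]$ whenever $k$ divides $t$, and the matrices $P_h$ are applied only to such vectors. Consequently $\|V_t(s)\|\le\bar q$ for all $t$ and $s$.

Take disjoint sets $Z_0,\dots,Z_{K-1}$, with $Z_t$ indexing the coordinates of $V_t$, and put $Z_K=Z_0$. Assign season $-t$ to $Z_t$, and let the chain move from $Z_t$ to $Z_{t-1}$ according to $Q_t$, for $1\le t\le K$. This defines a sunspot extension.

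Given $s$, choose $v_0(x,z)=p_0(z)x$, with $p_0=V_t(s)$ on $Z_t$ for $0\le t<K$. Then

$$p_n=V_t\big(\Phi^{\lceil(n-t)/K\rceil}(s)\big)\quad\text{on }Z_t,\qquad0\le t<K.\tag{7}$$

Indeed, (7) holds at $n=0$. If it holds at $n$, then $\|p_n\|\le\bar q$, and (6) says that $p_{n+1}$ on $Z_t$ is $R_t$ applied to $p_n$ on $Z_{t-1}$. This gives (7) at $n+1$, using $V_K=V_0\circ\Phi$ for the block $Z_0$.

Finally, let $z_1,\dots,z_N$ be the first $N$ elements of $Z_0$. Equations (6) and (7) give (5), with $\alpha_0=1+L/(\omega_0d_0)$ and $\alpha_1=(U-L)/(\omega_0d_0)$. □

Thus, when $\beta\theta\ne1$, the multipliers converge in all economies on $\mathcal T$ and from all guesses if and only if $\beta\theta<1$. Above the threshold, the convergent cases cannot in general be recognized. Call the finitely many multipliers $\mu_n(x_i,z)$ in the preceding proof the *cycle multipliers*.

**Corollary 1.** *Suppose $\beta\theta>1$, and fix a Turing machine with tape symbols $0$ (blank) and $1$. There are one economy on $\mathcal T$, a number $\varepsilon>0$, and a linear guess for each finite input, such that:*

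i. *if the machine halts on the input, all cycle multipliers are eventually constant;*

ii. *if it does not, then for every $n\ge1$ some cycle multiplier changes by at least $\varepsilon$ between iterations $n$ and $n+1$.*

*The slopes of the guess are a fixed piecewise affine function of a rational vector computed from the input. For a universal machine, it is therefore undecidable which of these guesses make the cycle multipliers converge.*

*Proof.* The encoding follows Koiran et al. (1994) and Siegelmann and Sontag (1995). Represent a configuration by $s\in[0,1]^4$. The coordinate $s_1$ is a flag, initially zero, and $s_2$ is a rational code of the control state. The coordinates $s_3$ and $s_4$ encode the two halves of the tape, read outward from the head, with a string $t_1t_2\dots$ written as $\sum_j2t_j3^{-j}$.

Fixing the control state and the two leading symbols confines $s$ to one of finitely many disjoint closed boxes $B$. On each box, one step of the machine is given by an affine map $\ell_B$. Let $\ell_B$ also replace $s_1$ by $1-s_1$, except on halting boxes, where $\ell_B$ is the identity. For a sufficiently large integer $C$, the formula

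$$\Phi_j(s)=\sigma\Big(\max_B\{\ell_{B,j}(s)-C\,\mathrm{dist}(s,B)\}\Big),$$

with distance measured in the sup-norm, defines a continuous piecewise affine map that agrees with $\ell_B$ at every encoded configuration in $B$. Apply Proposition 2 to this map.

If the machine halts, (7) shows that $p_n$ is eventually constant. If it does not, the flag alternates forever, and $\Delta_n=\|p_{n+1}-p_n\|\ge U-L$ whenever $K$ divides $n$. By (6), $\Delta_{n+1}\le G\Delta_n$, where $G=\max_i\beta|d_i|>1$. Hence $\Delta_n\ge(U-L)G^{-K}$ for every $n$. The second equation in (6) transfers both conclusions to the multipliers. □

Two remarks are in order. First, if $\beta$, the $x_i$ and the $d_i$ are rational, then the coefficients of the returns, the transition probabilities and the guesses in Corollary 1 can all be taken rational.

Second, the special initial guess can be moved into the return. Replace $F$ by

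$$F(x,y,z)-p_0(z)x+\beta\,Qp_0(z)\,y$$

and start from zero. By induction, each $v_n$ is replaced by $v_n-p_0(z)x$, and all policies and multipliers are unchanged. The sequences in (5) are therefore also the first period multipliers of ordinary $n$-period economies with no scrap value.

### 2.1. Discussion

Many familiar constraints lie below the threshold. The proof of Proposition 1 involves only boundaries that bind, and a debt limit has slope zero while an irreversibility constraint has slope one minus the depreciation rate.

More generally, suppose all floors are constant and all ceilings are nondecreasing. A cycle as in Lemma 2 would then consist of ceilings with positive slopes, which the proof of Lemma 3 excludes. This holds for every $\beta<1$, so $\theta\le1$ and the multipliers always converge.

Monotonicity does not suffice when both boundaries move. Let $x\in[0,1]$ be the share of a resource held by one of two sectors, and let the expansion of each sector be limited by its present size:

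$$f_+(x)=2\eta+(1-3\eta)(2x-x^2),\qquad f_-(x)=1-f_+(1-x).$$

For small $\eta>0$, both functions are increasing and satisfy (iii). The solution of $f_+(x)=1-x$ lies on a boundary cycle of period two, whose two slopes tend to $\sqrt5-1$ as $\eta\to0$. Proposition 2 therefore applies whenever $\beta\ge0.81$ and $\eta$ is small.

These results bear on stopping rules. The program appended to Rendahl (2006) monitors a quantity computed from the right side of the Euler equation, multiplier included. Above the threshold such a test may never be met, although the policy becomes arbitrarily accurate.

A convergent multiplier can still be reported by reading it slightly to one side of the boundary. Let $h_n=\beta^{n/2}$. For $y\in Y$ and large $n$, concavity gives

$$\frac{v_n(y+2h_n,z)-v_n(y+h_n,z)}{h_n}\le v_n'(y+h_n,z)\le\frac{v_n(y+h_n,z)-v_n(y,z)}{h_n}.$$

Since $\|v_n-v\|/h_n\to0$, both bounds tend to the right derivative of $v$ at $y$. Using $v_n'(y+h_n,\cdot)$ in place of $v_n'(y,\cdot)$ in (3), for reporting only, thus gives sequences that converge pointwise for every $\beta$. Their limits are Kuhn-Tucker multipliers for (1). As Marimon and Werner (2021) explain, such a selection need not satisfy the Euler equation.

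## 3. Examples

Proposition 2 uses a carefully chosen chain and guess, and nothing is claimed about perturbations of them. The first two examples show that nonconvergence itself requires no such care. The third examines whether a better solver could remove it.

In all three the floor is constant and $\mu_n$ denotes the multiplier on the ceiling. In each numerical specification the return is additively separable in $x$ and $y$, and the recursion for the multipliers involves a single value of $x$. It therefore holds unchanged on any grid containing that value, provided the interpolation is exact at the nodes and the multiplier is computed from (3).

### 3.1. A renewable resource

Suppose there are no shocks and the ceiling $f$ has a fixed point $x^*$ at which

$$\lambda\equiv-\beta f'(x^*)>1,\qquad c\equiv F_y(x^*,x^*)+\beta F_x(x^*,x^*)>0.$$

The return is otherwise arbitrary. By (2) and (3), the multiplier at $x^*$ obeys

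$$\mu_{n+1}=[c+\eta_n-\lambda\mu_n]_+,\qquad n\ge1,\tag{8}$$

where $\eta_n=\beta\{F_x(x^*,g_n(x^*))-F_x(x^*,x^*)\}$ vanishes whenever $\mu_n>0$. Let $\mu^*=c/(1+\lambda)$. A linear guess that gives $\mu_1=\mu^*$ gives $\mu_n=\mu^*$ for all $n$. Hence $g(x^*)=x^*$, and so $\eta_n\to0$ from every guess.

There are only two possibilities. If $\mu_n>0$ for all large $n$, then (8) is eventually linear with root $-\lambda<-1$, which forces $\mu_n=\mu^*$ exactly from some point on. Otherwise $\mu_n=0$ for arbitrarily large $n$. For a large such $n$, $\mu_{n+1}=c+\eta_n>c/\lambda$, and hence $\mu_{n+2}=0$. Thus, unless it lands exactly on $\mu^*$ after finitely many steps, the multiplier approaches the two-cycle $0,c,0,c,\dots$.

For a concrete case, let a stock grow logistically, let the harvest be sold at a unit price, and let the remaining stock have amenity value:

$$f(x)=3.5\,x(1-x),\qquad F(x,y)=f(x)-y+A\ln y,\qquad0.02\le y\le f(x),$$

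on $X=[0.01,0.99]$. The ceiling says that the harvest cannot be negative. Here $x^*=5/7$ and $f'(x^*)=-1.5$. With $\beta=0.8$ and $A=2$, one has $\lambda=1.2$, $c=0.6$ and $\eta_n=0$. Starting from $v_0=0$, the multipliers are

$$1.8,\quad0,\quad0.6,\quad0,\quad0.6,\quad\dots,$$

whereas $\mu^*=3/11$. Not even their average converges to $\mu^*$.

This failure occurs where the economy eventually spends all its time. Separability gives $g_n(x)=\min\{f(x),S_n\}$, where $S_n$ maximizes $-y+A\ln y+\beta v_{n-1}(y)$ over $[0.02,0.99]$. By strict concavity and fact (a), $S_n$ converges. It exceeds $x^*$ exactly when $\mu_n>0$, so its limit is $x^*$, and $g(x)=\min\{f(x),x^*\}$. Since $f(x)\ge2.5x$ below $2/7$ and $f\ge x^*$ on $[2/7,5/7]$, every optimal path reaches $x^*$ in finite time and stays there.

### 3.2. A binary i.i.d. shock

Let $Z=\{1,2\}$, $Q(z,z')=1/2$, $\beta=0.8$ and $X=[-1,0.05]$, with the floor at $-0.9$. The ceiling in state 1 is $5x/6$. The ceiling in state 2 is $\min\{0.01,-65x/6\}$, smoothed concavely in a neighborhood of its corner that excludes zero. The returns are

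$$F(x,y,1)=2.4y-\tfrac12(x^2+y^2),\qquad F(x,y,2)=-\tfrac12(x^2+y^2).$$

Let $q_n=\frac12\{v_n'(0,1)+v_n'(0,2)\}$. Lemma 1 gives

$$\mu_{n+1}(0,1)=0.8\,[3+q_n]_+,\qquad\mu_{n+1}(0,2)=0.8\,[q_n]_+,$$

and (2) gives $q_{n+1}=\frac13[3+q_n]_+-\frac{13}3[q_n]_+$. On the invariant interval $[-3,1]$, this is the skew tent map

$$\tau(q)=\begin{cases}1+q/3,&-3\le q\le0,\\1-4q,&0\le q\le1.\end{cases}$$

The density equal to $1/7$ on $[-3,0]$ and to $4/7$ on $[0,1]$ is invariant, because $\frac17=\frac14\cdot\frac47$ and $\frac47=3\cdot\frac17+\frac14\cdot\frac47$. Under this density the signs of $q_n$ form an irreducible Markov chain: a negative sign is always followed by a positive one, and a positive sign is followed by a negative one with probability $3/4$. The sequence of signs determines $q_0$, since $|(\tau^2)'|\ge4/3$. The invariant measure is therefore ergodic.

By Birkhoff's theorem, for Lebesgue almost every initial expected slope $q_0\in[-3,1]$, the multiplier $\mu_n(0,2)$ is zero with asymptotic frequency $3/7$. Over the remaining iterations it is uniformly distributed on $[0,0.8]$. Both ceilings bind at zero for infinitely many $n$, so $g(0,z)=0$. The chaotic multipliers thus belong to a constant optimal path.

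### 3.3. Damping and other solvers

In the resource model, damping stabilizes the recursion at $x^*$: the map $\mu\mapsto(1-\rho)\mu+\rho[c-\lambda\mu]_+$ is a contraction for $0<\rho<2/(1+\lambda)$. One might hope that some remedy of this kind works in general.

Keep the same technology and $\beta=0.8$, but let the amenity weight follow a Markov chain, with $A(z)=(11+5c(z))/7$. The vector of multipliers at $x^*$ then satisfies

$$\mu_{n+1}=[c-\lambda Q\mu_n]_+,\qquad\lambda=1.2.\tag{9}$$

For $c\in\{0,1\}^Z$, this map sends $[0,1]^Z$ into itself and has a fixed point by Brouwer's theorem. It has the form of the best response map of a public goods game on a directed network, a class whose equilibria Papadimitriou and Peng (2021) show to be hard to compute. Hardness persists here with a fixed technology, a fixed discount factor and a fixed tolerance. Recall that PPAD is the complexity class for which the computation of Nash equilibria of two-player games is complete.

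**Proposition 3.** *There is a constant $\varepsilon>0$ for which the following problem is PPAD-hard: given a rational stochastic matrix $Q$ and $c\in\{0,1\}^Z$, find $\mu\ge0$ with $\|\mu-[c-\lambda Q\mu]_+\|\le\varepsilon$.*

*Proof.* The reduction is from Pure-Circuit, which is PPAD-complete (Deligkas, Fearnley, Hollender and Melissourgos 2022, Theorem 2.1). An instance consists of nodes and gates, each node being an output of exactly one gate. The task is to label the nodes $0$, $1$ or $\bot$ subject to two rules:

i. A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.

ii. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Create a state $\mathbf 0$ with $c=0$ and a state $\mathbf 1$ with $c=1$, both leading to $\mathbf 0$. Any $\varepsilon$-solution has $\mu(\mathbf 0)\le\varepsilon$ and $|\mu(\mathbf 1)-1|\le(1+\lambda)\varepsilon$. Create also one state for each node. These states, and all those added below, have $c=1$.

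Put $\phi(t)=[1-\lambda t]_+$ and $u=1/(1+\lambda)$. Direct calculation for $m=2$, followed by induction, gives

$$\phi^m(t)=\sigma\big(u+(-\lambda)^m(t-u)\big),\qquad m\ge2.$$

Associate with each node an affine function $\ell$ of the multipliers $a$ and $b$ at the inputs of its gate. Use $2-3(a+b)$ for the output of a NOR gate, and $4a-1$ and $4a-2$ for the two outputs of a PURIFY gate. Take $m$ odd in the first case and even in the second. For a sufficiently large constant $m$, the expression

$$u+(-\lambda)^{-m}(\ell-u)$$

is a convex combination, with fixed rational weights, of the inputs and the constants $0$ and $1$. Make the node's state the first in a deterministic chain of $m$ states, and let the last state of the chain move to the inputs, $\mathbf 0$ and $\mathbf 1$ with these weights.

Since $\phi$ is Lipschitz, in any $\varepsilon$-solution the multiplier at the node is within $C\varepsilon$ of $\sigma(\ell)$, for an absolute constant $C$. Take $\varepsilon\le1/(10C)$. Label a node $0$ if its multiplier is at most $0.1$, label it $1$ if its multiplier is at least $0.9$, and label it $\bot$ otherwise.

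For a NOR gate, $\ell>1$ if both inputs are labeled $0$, and $\ell<0$ if either is labeled $1$. For a PURIFY gate, both functions are negative when $a\le0.1$ and exceed one when $a\ge0.9$. Moreover, $\sigma(4a-1)=1$ if $a\ge1/2$, and $\sigma(4a-2)=0$ if $a\le1/2$. Both rules are therefore satisfied, and the number of states is linear in the size of the circuit. □

Consequently, unless all problems in PPAD can be solved in polynomial time, no form of damping or acceleration can always produce, in polynomial time, multipliers that pass the usual convergence test at $x^*$. The allocation presents no such difficulty. The value functions of these economies are concave and bounded uniformly in $Z$, hence uniformly Lipschitz on $Y$. Discretized dynamic programming therefore attains any fixed accuracy with a grid and a number of iterations that do not depend on $Z$.

## 4. Conclusion

Convergence of the policies in time iteration does not imply convergence of the multipliers. With one endogenous state, finitely many shocks and smooth constraints, the dividing line is $\beta\theta=1$. Below it the multipliers converge in every economy on the technology. Above it, suitable returns, shocks and guesses make them follow arbitrary continuous piecewise affine dynamics, and their convergence is undecidable.

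The failure is confined to kinks of the limiting value function, but the economy may spend all its time at such a kink. In that case a stopping rule that involves the multipliers can reject an accurate policy indefinitely, and the reported shadow price depends on the iteration at which the program was stopped. The one-sided evaluation in Section 2.1 removes this dependence in the limit.

The case $\beta\theta=1$ remains open. So does the right definition of the threshold with several endogenous states, where a binding constraint restricts only some directions of adjustment.
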